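# When options suffice: Optimal selling beyond the first-order approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller contracts with a buyer whose private information about one object follows a Markov process until a fixed delivery date. We ask when an initial menu of call options is optimal among all dynamic mechanisms, including stochastic ones. For the square-root (Cox–Ingersoll–Ross) process, with a positive cost and a smooth, compactly supported initial distribution that has an increasing hazard rate, there is a sharp threshold. If the dimension of the process is at least one, the menu is optimal however often the buyer can report, even though the first-order approach fails. If the dimension is below one, a single intermediate message raises profit whenever the cost is high enough. For Gaussian autoregressions with affine tails and small initial uncertainty, the menu is optimal for all horizons and parameters exactly when the regression function is convex. The optimality results follow from a general theorem which, under total positivity and single-crossing conditions, builds the second-order incentive constraints of every intermediate period into the virtual valuation.

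Keywords: dynamic mechanism design, sequential screening, first-order approach, option contracts, total positivity

JEL Classification: C73; D42; D82

## 1 Introduction

Consider a seller who signs a contract today for an object that will be used at a later date. In the meantime the buyer privately learns about its value. The seller could offer a menu of call options, let the buyer choose one, and hear from him again only when he exercises it. She could instead collect a report in every period and use the reports to revise prices, sell upgrades, or run lotteries. We ask when these further instruments are worth anything.

Yoon (2021) raises this question at the end of his study of the optimal selling time. His analysis uses the first-order approach, which keeps only the envelope conditions of the buyer's problem. The seller then subtracts from the buyer's value an inherited information rent, the initial inverse hazard rate multiplied by the realized impulse responses. A key sufficient condition for implementation is that higher reports lower this rent. When higher reports raise it, the relaxed solution gives its best prices to pessimistic buyers. Optimistic buyers value those prices more, and the relaxed problem ceases to be a guide to the optimum.

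We solve the seller's full problem in a class of environments of this second kind. The delivery date is fixed. In the selling-time model, this is the case in which the discounted value from immediate allocation is a martingale, so that an early sale amounts to a promise of delivery.

Our sharpest result concerns the square-root process
$$dX=\kappa(m-X)\,ds+\nu\sqrt X\,dW,$$
whose dimension is $4\kappa m/\nu^2$. Let the cost be positive, and let the initial type have a smooth positive density and an increasing hazard rate on a compact interval. If the dimension is at least one, a menu of options is optimal for every finite set of reporting dates. This covers all parameters that satisfy the Feller condition. Every optimal allocation is deterministic and ignores the intermediate reports, and the relaxed problem strictly overstates profit. If the dimension is below one and the cost is high enough, one binary intermediate message beats every menu of options.

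Behind this result is a condition on bridges. Consider the paths on which the buyer's final value equals his strike price. The *bridge condition* says that, among these paths, those with a high next type carry more inherited rent on average. Together with total positivity and two single-crossing conditions, it implies that options are optimal (Theorem 1). If it fails in the first period and the strike schedule has a negative slope, continuing communication is necessary (Theorem 2).

The obstacle to a proof is that continuation contracts are not ordered. A higher report may buy a contract that is better after some histories and worse after others, so pointwise ironing is unavailable. We measure the slope of the buyer's continuation payoff in units of a claim that pays one when the final value exceeds the strike. Incentive compatibility limits how fast this ratio can fall with the current type. We construct nonnegative multipliers for these limits by a forward recursion, and they move rent across paths until all paths ending at the strike carry the same amount. For the square-root process, the recursion has a second, explicit solution that bounds the multipliers on every grid of dates.

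The option menu is that of Courty and Li (2000); see also Eső and Szentes (2007). The revenue formula is due to Pavan *et al.* (2014). Bergemann and Strack (2015) apply the first-order approach to Brownian and Ornstein–Uhlenbeck types, for which the inherited rent does not depend on the intermediate path. Battaglini and Lamba (2019) show how readily that approach fails, and Garrett *et al.* (2018) derive properties of optimal contracts without it.

The closest exact solutions are the following. Li and Shi (2025) keep local constraints in both directions in a two-period model with finitely many initial types and determine when lotteries help. Krähmer and Strausz (2017) and Yang (2026) solve other irregular two-period problems. Krasikov and Lamba (2026) find the optimal deterministic mechanism for a fixed delivery date when the value changes at Poisson times. Simple contracts have also been explained by withdrawal rights (Krähmer and Strausz, 2015; Bergemann *et al.*, 2020) and by ambiguity about learning (Sanguanmoo, 2027). Here the seller knows the process, participation is required only at the outset, lotteries are allowed, and the number of periods is arbitrary.

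Our method also has precedents. Multipliers on monotonicity constraints go back to the ironing arguments of Mussa and Rosen (1978) and Myerson (1981), and Cai *et al.* (2016) use dual variables to define virtual valuations. The preservation of convexity by transition kernels is familiar from total positivity (Karlin, 1968) and option pricing (Bergman *et al.*, 1996).

Section 2 sets out the model and the option benchmark. Section 3 states the general results, and Section 4 applies them to square-root and autoregressive values. Section 5 discusses their limits. The appendices contain the proofs.

## 2 The model and the option benchmark

There are periods $t=1,\dots,T$, with $3\le T<\infty$. The buyer privately observes a Markov process $\theta_t$ in an open interval $\Theta$. He values the object at $\theta_T$, and supplying it costs the seller $c$. Both are risk neutral, and all amounts are in period-$T$ money. The words "increasing" and "decreasing" are used in the weak sense.

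The initial type has distribution $F_1$ with a positive, continuously differentiable density $f_1$ on $[\underline\theta,\overline\theta]\subset\Theta$. Put $\lambda=(1-F_1)/f_1$. For $t\ge2$, the transition distribution is $F_t(y\mid x)$, with density $f_t(y\mid x)$. Define
$$g_t=-\partial_xF_t,\qquad I_t=g_t/f_t,\qquad \ell_t=\partial_x\log g_t .$$
The function $I_t$ is the one-step impulse response. For $t<T$, define the kernels from period $t$ to period $T$ by $\bar f_{T-1}=f_T$, $\bar g_{T-1}=g_T$, and
$$\bar f_t(y\mid x)=\int \bar f_{t+1}(y\mid z)f_{t+1}(z\mid x)\,dz,\qquad \bar g_t(y\mid x)=\int \bar g_{t+1}(y\mid z)g_{t+1}(z\mid x)\,dz .$$
Their ratio is the average impulse response over the paths with given endpoints:
$$\bar I_t(y\mid x)=\frac{\bar g_t(y\mid x)}{\bar f_t(y\mid x)}=E\Big[\prod_{j>t}I_j(\theta_j\mid\theta_{j-1})\,\Big|\,\theta_t=x,\ \theta_T=y\Big].$$

We maintain four technical conditions.

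- (R1) For $t\ge 2$, the functions $f_t$ and $g_t$ are positive and continuously differentiable on $\Theta^2$, and $F_t(\cdot\mid x)$ has a finite mean.
- (R2) The integral $\int g_t(y\mid x)\,dy$ is bounded in $x$. For compact $X\subset\Theta$, the function $\sup_{x\in X}(f_t+g_t+|\partial_xg_t|)(\cdot\mid x)$ is integrable.
- (R3) The functions $f_T(y\mid x)$ and $g_T(y\mid x)$ are bounded in $x$, locally uniformly in $y$.
- (R4) $E[1/\bar I_t(y\mid\theta_t)\mid\theta_1]<\infty$ for all $t<T$, $y$ and $\theta_1$.

By dominated convergence, $\bar f_t$ and $\bar g_t$ are then positive, continuous and bounded as in (R3), and $\bar g_t$ is continuously differentiable in $x$.

The seller commits to a mechanism. It consists of a measurable delivery probability $q(\theta^T)\in[0,1]$ and an integrable total payment $\mu(\theta^T)$, where $\theta^t=(\theta_1,\dots,\theta_t)$. After past reports $h$, a buyer of type $x$ who reports $\hat x$ and is truthful afterwards obtains
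$$U_T(\hat x,x;h)=xq(h,\hat x)-\mu(h,\hat x),\qquad U_t(\hat x,x;h)=\int U_{t+1}(y;h,\hat x)f_{t+1}(y\mid x)\,dy,$$
where $U_t(x;h)=U_t(x,x;h)$. As in Yoon (2021), incentive compatibility means $U_t(x;h)\ge U_t(\hat x,x;h)$ for all $t,h,x,\hat x$, and participation means $U_1\ge0$. A mechanism with both properties is *feasible*. Its profit is $\Pi=E[\mu-cq]$.

A sale before period $T$ is represented by setting $q=1$ and freezing the payment after the relevant history. Interim lotteries are also covered, because averaging over their outcomes preserves feasibility and profit.

Define $D_T(\hat x,x;h)=q(h,\hat x)$ and
$$D_t(\hat x,x;h)=\int D_{t+1}(y;h,\hat x)\,g_{t+1}(y\mid x)\,dy,\qquad D_t(x;h)=D_t(x,x;h). \tag{1}$$
The envelope formula $U_1'=D_1$, proved in Lemma 1 below, gives the usual expression for profit:
$$\Pi=E[\psi q]-U_1(\underline\theta),\qquad \psi=\theta_T-c-r,\qquad r=\lambda(\theta_1)\prod_{t=2}^TI_t(\theta_t\mid\theta_{t-1}). \tag{2}$$
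Here $r$ is the inherited information rent. The relaxed problem maximizes (2) pointwise, and its value is $E[\max\{\psi,0\}]$.

If $q$ depends only on the first and last reports, we may replace $\psi$ in (2) by
$$\bar\psi(\theta_1,\theta_T)=\theta_T-c-\lambda(\theta_1)\bar I_1(\theta_T\mid\theta_1).$$

**Assumption 1.** (Two-period regularity) There is a decreasing function $K:[\underline\theta,\overline\theta]\to\Theta$ such that $\bar\psi(\theta_1,y)$ is negative for $y<K(\theta_1)$ and positive for $y>K(\theta_1)$.

Since $\bar\psi$ is continuous, so is $K$, and
$$K(\theta_1)-c=\lambda(\theta_1)\bar I_1(K(\theta_1)\mid\theta_1). \tag{3}$$
The *option menu* offers type $\theta_1$ the right to buy in period $T$ at the strike $K(\theta_1)$, for the fee
$$E[(\theta_T-K(\theta_1))^+\mid\theta_1]-\int_{\underline\theta}^{\theta_1}\int_{y>K(x)}\bar g_1(y\mid x)\,dy\,dx .$$
It is feasible because $K$ is decreasing. Its allocation is $q^*=1\{\theta_T\ge K(\theta_1)\}$, and its profit is $\Pi^*=E[\max\{\bar\psi,0\}]$. No feasible mechanism whose allocation ignores the intermediate reports earns more. We therefore say that *continuing communication is necessary* if some feasible mechanism earns more than $\Pi^*$.

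## 3 Optimal selling beyond the first-order approach

### *3.1. Second-order incentive constraints*

The relaxed problem uses only part (a) of the following lemma. We will also use part (b). The symbol $\partial_2$ denotes the derivative with respect to the true type.

**Lemma 1.** *(a) In an incentive compatible mechanism, $U_t(\cdot\,;h)$ is Lipschitz, with derivative $D_t(\cdot\,;h)$ almost everywhere.*

*(b) In such a mechanism, let $2\le t<T$. On each compact interval, $D_t(x;h)+Cx$ is increasing for some constant $C$, and*
$$\frac{d}{dx}D_t(x;h)\ge\partial_2D_t(x,x;h)\quad\text{for almost every }x. \tag{4}$$

*(c) An allocation that is increasing in every report is part of a feasible mechanism with $U_1(\underline\theta)=0$.*

### *3.2. The bridge condition*

Fix a strike $K$, and write $p_t(x)=\bar f_t(K\mid x)$ and $\pi_t(x)=\bar g_t(K\mid x)$. Thus $\pi_t(x)$ is the derivative of $\Pr(\theta_T>K\mid\theta_t=x)$ in $x$. For $t\le T-2$, define two probability densities in $y$:
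$$b_t(y\mid x)=\frac{f_{t+1}(y\mid x)p_{t+1}(y)}{p_t(x)},\qquad \tilde b_t(y\mid x)=\frac{g_{t+1}(y\mid x)\pi_{t+1}(y)}{\pi_t(x)}.$$
The first is the transition density of the bridge, that is, of the process conditioned on $\theta_T=K$. The second weights the bridge by its impulse responses:
$$\frac{\tilde b_t(y\mid x)}{b_t(y\mid x)}=\frac{I_{t+1}(y\mid x)\,\bar I_{t+1}(K\mid y)}{\bar I_t(K\mid x)}. \tag{5}$$
Let
$$B_t(x,y)=\int_{z>y}(\tilde b_t-b_t)(z\mid x)\,dz,\qquad H_t(x,y)=\int_{z>y}\partial_x\tilde b_t(z\mid x)\,dz .$$

**Assumption 2.** (Total positivity) For every $t\ge2$ and $x$, the function $\ell_t(y\mid x)$ is increasing in $y$.

This is the monotone likelihood ratio property for $g_t$. The function $H_t(x,y)$ is the covariance of $\ell_{t+1}(z\mid x)$ and $1\{z>y\}$ under $\tilde b_t(\cdot\mid x)$, so Assumption 2 gives $H_t\ge0$.

**Assumption 3.** (Bridge condition) For every $\theta_1$, at the strike $K(\theta_1)$, we have $B_1(\theta_1,y)\ge0$ for all $y$, and $B_t(x,y)\ge0$ for all $x,y$ and $2\le t\le T-2$.

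By (5), $B_t(x,y)$ has the sign of
$$\operatorname{Cov}\Big(\prod_{j>t}I_j,\ 1\{\theta_{t+1}>y\}\,\Big|\,\theta_t=x,\ \theta_T=K\Big).$$
The condition holds in particular if the ratio (5) is increasing in $y$. It points in the opposite direction to Yoon's monotone information rent propagation.

### *3.3. The adjusted virtual valuation*

At the strike $K=K(\theta_1)$, define multipliers along each history by
$$\sigma_1=0,\qquad \sigma_{t+1}=\frac{B_t(\theta_t,\theta_{t+1})+\sigma_tH_t(\theta_t,\theta_{t+1})}{b_t(\theta_{t+1}\mid\theta_t)},\quad t\le T-2. \tag{6}$$
Under Assumptions 2 and 3 they are nonnegative. Up to normalization, $\sigma_t$ is the weight that we put on constraint (4) in period $t$. Writing $x=\theta_{T-1}$ and $y=\theta_T$, define
$$\hat r=(K-c)\,\frac{I_T(y\mid x)}{I_T(K\mid x)}\Big[1+\sigma_{T-1}\big(\ell_T(y\mid x)-\ell_T(K\mid x)\big)\Big],\qquad \hat\psi=y-c-\hat r. \tag{7}$$
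These quantities depend only on the primitives. Unlike $\psi$, the adjusted virtual valuation $\hat\psi$ vanishes at the strike after every history.

**Proposition 1.** *Under Assumptions 1–3, every incentive compatible mechanism satisfies*
$$E[\psi\,(q-q^*)\mid\theta_1]\le E[\hat\psi\,(q-q^*)\mid\theta_1]\quad\text{for every }\theta_1,$$
*where the right-hand side is well defined in $(-\infty,+\infty]$.*

### *3.4. Optimality of the option menu*

**Assumption 4.** (Adjusted single crossing) Along every history, $(\theta_T-K(\theta_1))\,\hat\psi\ge0$.

This is the analogue of Myerson's regularity condition for $\hat\psi$. Section 4 shows that it holds automatically for the square-root process.

**Theorem 1.** *Under Assumptions 1–4, the option menu is optimal among all feasible mechanisms. If the inequality in Assumption 4 is strict for $\theta_T\ne K(\theta_1)$, every optimal mechanism has $q=q^*$ almost surely.*

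**Corollary 1.** *Let Assumptions 1–4 hold. Suppose that, for some $\theta_1<\overline\theta$ and $\theta_T=K(\theta_1)$, the rent $r$ is not constant in $(\theta_2,\dots,\theta_{T-1})$. Then the value of the relaxed problem strictly exceeds the optimal profit.*

In the situation of Corollary 1, the intermediate types tell the seller something about the rent she pays, but no incentive compatible use of that information is profitable.

### *3.5. When continuing communication is necessary*

**Theorem 2.** *Let Assumption 1 hold, and let $K$ be continuously differentiable with $K'<0$ near some $x_0\in(\underline\theta,\overline\theta)$. Suppose that $B_1(x_0,z)<0$ at the strike $K(x_0)$ for some $z$. Then continuing communication is necessary. The option menu is beaten by a deterministic allocation that uses the intermediate reports only through the event $\{\theta_2>z\}$.*

The improvement sells a small reduction of the strike in period 2. Optimistic buyers take it, and when $B_1<0$ they are the ones who carry little rent. For $T=3$, the condition $B_1\ge0$ is all of Assumption 3. For a time-homogeneous process, $B_t$ is the function $B_1$ of a problem with a shorter horizon.

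## 4 Applications and examples

**Example 1.** (Square-root values) Let $\Theta=(0,\infty)$. For $a,\Delta>0$, put
$$\Phi_a(z)=\sum_{n\ge0}\frac{z^n}{n!\,\Gamma(a+n)},\qquad f^a_\Delta(y\mid x)=\Delta^{-a}y^{a-1}e^{-(x+y)/\Delta}\,\Phi_a\!\Big(\frac{xy}{\Delta^2}\Big).$$
Suppose that $f_{t+1}=f^a_{\Delta_t}$ for arbitrary $\Delta_1,\dots,\Delta_{T-1}>0$. Write $\tau_t=\Delta_t+\dots+\Delta_{T-1}$ and $R=\Phi_{a+1}/\Phi_a$.

This is the process of Cox *et al.* (1985) displayed in the introduction, observed at arbitrary dates $s_1<\dots<s_T$. The correspondence is
$$\theta_t=e^{-\kappa(s_T-s_t)}X_{s_t},\qquad a=\frac{2\kappa m}{\nu^2},\qquad \tau_t=\frac{\nu^2}{2\kappa}\big(1-e^{-\kappa(s_T-s_t)}\big).$$
The dimension is $2a$, and the Feller condition is $a\ge1$.

**Theorem 3.** *In the square-root model, let $c>0$ and let $\lambda$ be decreasing. Then Assumption 1 holds, and $K(\theta_1)$ is the unique solution of*
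$$\frac{K-c}{K}=\frac{\lambda(\theta_1)}{\tau_1}\,R\Big(\frac{\theta_1K}{\tau_1^2}\Big). \tag{8}$$

*(a) If $a\ge1/2$, the option menu is optimal for every $T\ge3$ and all $\Delta_1,\dots,\Delta_{T-1}$. Every optimal mechanism has $q=q^*$ almost surely, and the value of the relaxed problem strictly exceeds the optimal profit.*

*(b) If $a<1/2$, there is a number $w_a$, depending only on $a$, such that continuing communication is necessary whenever $2\sqrt{c\,\overline\theta}>w_a\tau_1$.*

Equation (8) does not involve the intermediate dates. In case (a), adding reporting dates therefore changes neither the optimal allocation nor the profit, and the two-period model is an exact reduced form of the dynamic one. Profit is uniformly continuous in $c$ across mechanisms, so for $a\ge1/2$ the supremum over option menus also equals the supremum over all mechanisms when $c=0$.

**Example 2.** (Nonlinear autoregressive values) Let $\Theta=\mathbb R$ and
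$$\theta_{t+1}=\varphi(\theta_t)+s\,\varepsilon_{t+1},$$
where $s>0$ and the shocks are independent standard normal variables. The function $\varphi$ is smooth, $\varphi'>0$, and $\varphi''$ has compact support. Let $\theta_1=x_0+\eta\xi$. Here $\xi$ has a fixed positive, continuously differentiable density on $[-1,1]$, and its inverse hazard rate has a strictly negative derivative. The uniform distribution is an example. The number $\eta>0$ measures initial uncertainty.

**Theorem 4.** *In the autoregressive model, for each $T,s,c,x_0$, Assumption 1 holds for all sufficiently small $\eta$.*

*(a) If $\varphi$ is convex, then for each $T,s,c,x_0$ the option menu is optimal for all sufficiently small $\eta$. Unless $\varphi$ is affine, the value of the relaxed problem then strictly exceeds the optimal profit.*

*(b) If $\varphi$ is not convex, there are $s,c,x_0$ such that, with $T=3$, continuing communication is necessary for all sufficiently small $\eta$. If $\varphi$ is concave and not affine, this is true for each $T,s,c,x_0$.*

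Concavity makes the rent decreasing in the intermediate types, which is the case favorable to the first-order approach. In this family, that is also the case that calls for a complicated contract. Under convexity the approach fails and the optimal contract is simple. The linear autoregression lies on the boundary between the two.

## 5 Discussion

With a fixed delivery date, the value of continuing communication depends on how inherited rent is distributed over the paths that end at the strike. If low paths carry more of it, the seller gains by selling price reductions to optimistic buyers. If high paths carry more of it, and Assumptions 1, 2 and 4 hold, no use of intermediate reports helps her.

The analysis has three limits. First, for a single problem with $T>3$, there is a gap between the sufficient condition of Theorem 1 and the necessary condition of Theorem 2. Theorems 3 and 4 are sharp as statements about families of problems. Second, we verify Assumption 4 without a smallness condition only for the square-root process. Third, we do not solve the selling-time problem in which delay is costly, or the problem with several buyers. A contract then involves many relevant strikes, whereas the multipliers (6) are built for one.

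## Appendix A: Incentive compatibility

**Proof of Lemma 1:** By (R2), each $D_t$ is bounded. In period $T$, the function $U_T(\cdot\,;h)$ is a maximum of affine functions and has subgradient $q(h,\cdot)$, which gives (a).

Suppose that (a) holds in period $t+1$. Fubini's theorem gives
$$U_t(\hat x,x';h)-U_t(\hat x,x;h)=\int D_{t+1}(y;h,\hat x)\,[F_{t+1}(y\mid x)-F_{t+1}(y\mid x')]\,dy=\int_x^{x'}D_t(\hat x,z;h)\,dz. \tag{A1}$$
By (R1) and (R2), $U_t(\hat x,\cdot\,;h)$ is twice continuously differentiable. On a compact interval its second derivative is bounded in absolute value by a constant $C$ independent of $\hat x$. Incentive compatibility makes $U_t(x;h)+Cx^2/2$ a maximum of convex functions, with subgradient $D_t(x;h)+Cx$ at $x$. This proves (a) in period $t$ and the monotonicity claim in (b).

In particular, $D_t(\cdot\,;h)$ is differentiable at almost every $x$. At such a point,
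$$0\le U_t(z;h)-U_t(x,z;h)=\tfrac12\Big[\tfrac{d}{dx}D_t(x;h)-\partial_2D_t(x,x;h)\Big](z-x)^2+o\big((z-x)^2\big),$$
which proves (4).

For (c), write $\mu=\sum_t\mu_t(\theta^t)$. Choose $\mu_T,\dots,\mu_1$ in that order so that
$$U_t(x;h)+\sum_{j<t}\mu_j=\int_{\underline\theta}^xD_t(z;h)\,dz.$$
These payments grow at most linearly and are integrable. Equation (A1) again applies, so
$$U_t(x;h)-U_t(\hat x,x;h)=\int_{\hat x}^x[D_t(z,z;h)-D_t(\hat x,z;h)]\,dz .$$
This is nonnegative, because (1) makes $D_t(\hat x,z;h)$ increasing in $\hat x$. Participation follows from $D_1\ge0$. *Q.E.D.*

To obtain (2), note that $\Pi=E[(\theta_T-c)q]-E[U_1]$. Part (a) gives $E[U_1]=U_1(\underline\theta)+E[\lambda D_1]$, and iterating (1) gives
$$\lambda(\theta_1)D_1(\theta_1)=E[rq\mid\theta_1]. \tag{A2}$$

## Appendix B: Proofs for Section 3

The next lemma replaces integration by parts and avoids boundary terms. We use the convention $0\cdot\infty=0$.

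**Lemma B.** *Let $w$ be integrable, with $\int w=0$ and $W(y)=\int_{z>y}w(z)\,dz\ge0$ for all $y$. Let $Z:\Theta\to[0,\infty]$ be measurable. Suppose that $\int|wN|<\infty$ and that $N(y')-N(y)\ge-\int_y^{y'}Z$ whenever $y<y'$. Then $\int wN\ge-\int WZ$.*

**Proof:** We may assume that $\alpha=\int w^+>0$. The density $w^+/\alpha$ stochastically dominates $w^-/\alpha$, so there are random variables $Y^+\ge Y^-$ with these densities. They satisfy $\alpha\Pr(Y^-\le y<Y^+)=W(y)$. By Tonelli's theorem,
$$\int wN=\alpha E[N(Y^+)-N(Y^-)]\ge-\alpha E\int_{Y^-}^{Y^+}Z=-\int WZ.$$
*Q.E.D.*

**Proof of Proposition 1:** Fix $\theta_1$ and $K=K(\theta_1)$, and put $\chi=q-q^*$. Then $\chi\ge0$ when $\theta_T<K$, and $\chi\le0$ when $\theta_T\ge K$. If $\lambda(\theta_1)=0$, then $r=\hat r=0$ and there is nothing to prove. Assume that $\lambda(\theta_1)>0$.

*Step 1: Normalization.* Let $D_t^*(x)$ be the function (1) for the allocation $1\{\theta_T\ge K\}$. For $t<T$ it does not depend on the reports in periods $2,\dots,t$, and it is continuously differentiable. For $t<T$, define
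$$n_t(\hat x,x;h)=\frac{D_t(\hat x,x;h)-D_t^*(x)}{\pi_t(x)},\qquad N_t(h,x)=n_t(x,x;h),\qquad M_t(h,x)=\partial_2n_t(x,x;h).$$
For $t\le T-2$, equation (1) gives
$$N_t(h,x)=\int N_{t+1}(h,x,y)\,\tilde b_t(y\mid x)\,dy,\qquad M_t(h,x)=\int N_{t+1}(h,x,y)\,\partial_x\tilde b_t(y\mid x)\,dy. \tag{B1}$$
Both integrals converge absolutely, by (R2) and the boundedness of $\pi_{t+1}N_{t+1}$. In period $T-1$,
$$N_{T-1}(h,x)=\int\chi(h,x,y)\frac{g_T(y\mid x)}{g_T(K\mid x)}\,dy,$$
$$M_{T-1}(h,x)=\int\chi(h,x,y)\frac{g_T(y\mid x)}{g_T(K\mid x)}\big[\ell_T(y\mid x)-\ell_T(K\mid x)\big]\,dy. \tag{B2}$$
Assumption 2 and the sign pattern of $\chi$ make the last integrand nonpositive. Hence $M_{T-1}\le0$.

Let $2\le t<T$. Since $\pi_t$ is positive and continuously differentiable, Lemma 1(b) implies that on each compact interval $N_t(h,x)+C'x$ is increasing for some $C'$. It also implies that $dN_t/dx\ge M_t$ almost everywhere. The increment of an increasing function is at least the integral of its derivative. Therefore
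$$N_t(h,x')-N_t(h,x)\ge\int_x^{x'}M_t(h,z)\,dz\qquad\text{for all }x<x'. \tag{B3}$$

*Step 2: A backward bound.* Define functions with values in $[0,\infty]$ by
$$Z_{T-1}=-M_{T-1},\qquad Z_t(\theta^t)=\int H_t(\theta_t,y)Z_{t+1}(\theta^t,y)\,dy .$$
We claim that $M_t\ge-Z_t$ for $2\le t<T$. This holds for $t=T-1$. If it holds for $t+1$, then by (B3) the pair $N_{t+1}(\theta^t,\cdot)$, $Z_{t+1}(\theta^t,\cdot)$ satisfies the increment condition of Lemma B. Apply that lemma with $w=\partial_x\tilde b_t(\cdot\mid\theta_t)$, whose integral is zero and whose tail integral is $H_t\ge0$. By (B1), the conclusion is $M_t\ge-Z_t$.

*Step 3: Passage to the bridge.* Let $E^K$ denote expectation for the chain that starts at $\theta_1$ and has transitions $b_t$. Its law on $\theta^t$ has density $p_t(\theta_t)/p_1(\theta_1)$ with respect to the original conditional law. Since $\pi_tN_t$ is bounded, (R4) gives $E^K|N_t|<\infty$.

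We may therefore apply Lemma B at almost every history with $w=(\tilde b_t-b_t)(\cdot\mid\theta_t)$, whose tail integral is $B_t\ge0$. Taking expectations gives, for $1\le t\le T-2$,
$$E^K[N_t]\ge E^K[N_{t+1}]-E^K\!\int B_t(\theta_t,y)Z_{t+1}(\theta^t,y)\,dy .$$
By (6) and Tonelli's theorem,
$$E^K[\sigma_{t+1}Z_{t+1}]=E^K[\sigma_tZ_t]+E^K\!\int B_t(\theta_t,y)Z_{t+1}(\theta^t,y)\,dy .$$
All terms in this identity are nonnegative, and $\sigma_1=0$. The last terms thus sum over $t$ to $E^K[\sigma_{T-1}Z_{T-1}]$, and we obtain
$$N_1(\theta_1)\ge E^K[N_{T-1}+\sigma_{T-1}M_{T-1}]. \tag{B4}$$

*Step 4: Identification of the two sides.* Multiply (B4) by $\lambda(\theta_1)\pi_1(\theta_1)$, which equals $(K-c)p_1(\theta_1)$ by (3). By (A2), the left-hand side becomes $E[r\chi\mid\theta_1]$. The right-hand side becomes
$$(K-c)\,E\big[f_T(K\mid\theta_{T-1})(N_{T-1}+\sigma_{T-1}M_{T-1})\,\big|\,\theta_1\big].$$
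Substitute (B2) and use
$$f_T(K\mid x)\frac{g_T(y\mid x)}{g_T(K\mid x)}=f_T(y\mid x)\frac{I_T(y\mid x)}{I_T(K\mid x)}.$$
The result is $E[\hat r\chi\mid\theta_1]$. The part of $\hat r\chi$ that contains $\sigma_{T-1}$ is nonpositive, and the other part is integrable by (R2) and (R4), so this expectation is well defined. We have shown that $E[r\chi\mid\theta_1]\ge E[\hat r\chi\mid\theta_1]$. Subtracting both sides from $E[(\theta_T-c)\chi\mid\theta_1]$ proves the proposition. *Q.E.D.*

**Proof of Theorem 1:** Assumption 4 gives $\hat\psi(q-q^*)\le0$ along every history. By Proposition 1, $E[\psi(q-q^*)\mid\theta_1]\le0$ for every $\theta_1$. Equation (2) and participation then give $\Pi\le\Pi^*$. If $\Pi=\Pi^*$, then $\hat\psi(q-q^*)=0$ almost surely. Under the strict form of Assumption 4, this forces $q=q^*$ almost surely. *Q.E.D.*

**Proof of Corollary 1:** By (3), $\psi$ has mean zero on the bridge from $\theta_1$ to $K(\theta_1)$. It is continuous and not constant there, so it is negative at some history. Since $\psi$ and $K$ are continuous, the event $\{\psi<0,\ \theta_T>K(\theta_1)\}$ has positive probability. Hence $E[\max\{\psi,0\}]>E[\psi q^*]=\Pi^*$, and $\Pi^*$ is the optimal profit by Theorem 1. *Q.E.D.*

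**Proof of Theorem 2:** Define
$$G(x,u)=\int_{y>z}\big[(u-c)f_2(y\mid x)\bar f_2(u\mid y)-\lambda(x)g_2(y\mid x)\bar g_2(u\mid y)\big]\,dy .$$
This function is continuous by (R2) and (R3). By (3),
$$G(x_0,K(x_0))=-(K(x_0)-c)\,p_1(x_0)\,B_1(x_0,z)>0.$$
Choose a smooth function $\zeta\ge0$, not identically zero, supported on a compact neighborhood of $x_0$ on which $K'<0$ and $G(x,K(x))>0$. For small $\epsilon>0$, the function $K-\epsilon\zeta$ is decreasing. The allocation
$$q^\epsilon=1\big\{\theta_T\ge K(\theta_1)-\epsilon\zeta(\theta_1)1\{\theta_2>z\}\big\}$$
is then increasing in every report. By Lemma 1(c) and (2), it is part of a feasible mechanism with profit
$$\Pi^*+\int f_1(x)\int_{K(x)-\epsilon\zeta(x)}^{K(x)}G(x,u)\,du\,dx .$$
This exceeds $\Pi^*$ for small $\epsilon$. *Q.E.D.*

## Appendix C: Proofs for Section 4

**Proof of Theorem 3:**

*Step 1: Identities.* Under $f^a_\Delta(\cdot\mid x)$, the next type is $\Delta$ times a gamma variable of shape $a+n$, where $n$ is Poisson with mean $x/\Delta$. Write $f=f^a_\Delta$, and let $g$ be the associated derivative kernel. Differentiating the Poisson weights gives
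$$g=f^{a+1}_\Delta,\qquad \partial_xg=(f^{a+2}_\Delta-f^{a+1}_\Delta)/\Delta .$$
The series satisfy $\Phi_a=a\Phi_{a+1}+z\Phi_{a+2}$ and $\Phi_a'=\Phi_{a+1}$. The first relation gives
$$(x+a\Delta)g+\Delta x\,\partial_xg=yf. \tag{C1}$$
The second gives $\partial_y(yf)=af-(yf-xg)/\Delta$. Combining this with (C1),
$$ag+x\,\partial_xg=af-\partial_y(yf). \tag{C2}$$

For each $a$, the kernels $f^a_\Delta$ form a semigroup in $\Delta$. They are the transition densities of a rescaled squared Bessel process (Revuz and Yor, 1999, Chapter XI). Hence $\bar f_t=f^a_{\tau_t}$ and $\bar g_t=f^{a+1}_{\tau_t}$. Applying (C1) with $\tau_t$ in place of $\Delta$,
$$(x+a\tau_t)\pi_t(x)+\tau_tx\,\pi_t'(x)=Kp_t(x). \tag{C3}$$
Put $\rho(w)=\frac w2R(w^2/4)$. Then
$$I_{t+1}(y\mid x)=\sqrt{\frac yx}\,\rho\Big(\frac{2\sqrt{xy}}{\Delta_t}\Big),\qquad \bar I_t(y\mid x)=\frac y{\tau_t}R\Big(\frac{xy}{\tau_t^2}\Big)=\sqrt{\frac yx}\,\rho\Big(\frac{2\sqrt{xy}}{\tau_t}\Big). \tag{C4}$$
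Conditions (R1)–(R3) follow from the formulas for $f$, $g$ and $\partial_xg$. Condition (R4) follows from $1/R(z)=a+z\Phi_{a+2}/\Phi_{a+1}\le a+z/(a+1)$.

*Step 2: Assumptions 1 and 2.* Let $n$ have probabilities proportional to $z^n/(n!\,\Gamma(a+n))$. Then $R(z)=E[1/(a+n)]$ and
$$zR'(z)=\operatorname{Cov}\big(n,1/(a+n)\big)<0.$$
As $z\to\infty$, $n$ tends to infinity in probability, so $R(z)\to0$. Therefore
$$\frac{\bar\psi(x,y)}y=1-\frac cy-\frac{\lambda(x)}{\tau_1}R\Big(\frac{xy}{\tau_1^2}\Big)$$
rises from $-\infty$ to $1$ as $y$ increases, with a positive derivative. Its derivative in $x$ is positive for $x<\overline\theta$. This proves Assumption 1 and (8). By the implicit function theorem, $K$ is continuously differentiable with $K'<0$ on $(\underline\theta,\overline\theta)$.

With $z=xy/\Delta^2$, we have
$$\partial_x\log g=-\frac1\Delta+\frac1x\,\frac{z\Phi_{a+1}'(z)}{\Phi_{a+1}(z)}.$$
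The last fraction is the mean of $n$ when $a$ is replaced by $a+1$, and it increases in $z$. This proves Assumption 2.

*Step 3: A bound on the multipliers.* Define
$$\bar\sigma_t(x)=\frac{\tau_tx\,\pi_t(x)}{Kp_t(x)}>0 .$$
We show that $\bar\sigma$ satisfies the recursion in (6). Let $t\le T-2$, $f=f_{t+1}(y\mid x)$ and $g=g_{t+1}(y\mid x)$. Then
$$\begin{aligned}
Kp_t(x)\big[\tilde b_t+\bar\sigma_t(x)\partial_x\tilde b_t\big]
&=\pi_{t+1}(y)\big[(x+a\tau_t)g+\tau_tx\,\partial_xg\big]\\
&=\pi_{t+1}(y)\big[(y+a\tau_{t+1})f-\tau_{t+1}\partial_y(yf)\big]\\
&=Kp_{t+1}(y)f-\partial_y\big(\tau_{t+1}yf\,\pi_{t+1}(y)\big)\\
&=Kp_t(x)\big[b_t-\partial_y\big(\bar\sigma_{t+1}(y)b_t\big)\big].
\end{aligned}$$
The first equality uses (C3) in period $t$. The second adds $\tau_{t+1}$ times (C2) to (C1). The third uses (C3) in period $t+1$.

Integrate from $y$ to infinity, where $yf\pi_{t+1}$ vanishes. This gives
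$$B_t(x,y)+\bar\sigma_t(x)H_t(x,y)=\bar\sigma_{t+1}(y)\,b_t(y\mid x).$$
Since $H_t\ge0$ and $\sigma_1=0<\bar\sigma_1(\theta_1)$, induction in (6) yields
$$\sigma_t\le\bar\sigma_t(\theta_t)\qquad\text{along every history}. \tag{C5}$$

*Step 4: Assumption 4.* Let $x=\theta_{T-1}$, $y=\theta_T$ and $\Delta=\Delta_{T-1}$. Dividing (C1) by $g$ gives $y/I_T(y\mid x)=x+a\Delta+\Delta x\,\ell_T(y\mid x)$. Since $\bar\sigma_{T-1}(x)=\Delta x\,I_T(K\mid x)/K$, it follows that
$$\frac{I_T(y\mid x)}{I_T(K\mid x)}\Big[1+\bar\sigma_{T-1}(x)\big(\ell_T(y\mid x)-\ell_T(K\mid x)\big)\Big]=\frac yK .$$
By (C5) and Assumption 2, $\hat r\le(K-c)y/K$ for $y>K$, and the reverse inequality holds for $y<K$. Thus
$$(y-K)\,\hat\psi\ge\frac cK(y-K)^2,$$
which is the strict form of Assumption 4.

*Step 5: The case $a\ge1/2$.* By (5) and (C4),
$$\frac{\tilde b_t(y\mid x)}{b_t(y\mid x)}=\frac{\rho(2\sqrt{xy}/\Delta_t)\;\rho(2\sqrt{yK}/\tau_{t+1})}{\rho(2\sqrt{xK}/\tau_t)}. \tag{C6}$$
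The function $\rho$ is the ratio $\mathcal I_a/\mathcal I_{a-1}$ of modified Bessel functions. Its monotonicity is classical, and we include the short argument. The relations in Step 1 give $R'=(1-aR)/z-R^2$, and hence
$$\rho'=1-\rho^2-(2a-1)\rho/w,\qquad \rho(0)=0,\qquad \rho'(0)=1/(2a).$$
If $a=1/2$, then $\rho=\tanh$. If $a>1/2$, a first zero of $\rho'$ would have $\rho''=(2a-1)\rho/w^2>0$, which is impossible. So $\rho$ is strictly increasing.

The ratio (C6) is therefore increasing in $y$, and Assumption 3 holds. Theorem 1 gives optimality and uniqueness. Moreover,
$$r=\lambda(\theta_1)\sqrt{\theta_T/\theta_1}\,\prod_{t<T}\rho\big(2\sqrt{\theta_t\theta_{t+1}}/\Delta_t\big)$$
is strictly increasing in every intermediate type when $\theta_1<\overline\theta$. Corollary 1 completes the proof of (a).

*Step 6: The case $a<1/2$.* The expansion
$$\mathcal I_\beta(w)=\frac{e^w}{\sqrt{2\pi w}}\Big[1-\frac{4\beta^2-1}{8w}+O(w^{-2})\Big]\qquad(w\to\infty)$$
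(Watson, 1944, §7.23) gives $\rho(w)=1+(1-2a)/(2w)+O(w^{-2})$. Thus $\rho(w)\to1$, and there is a number $w_a$ such that $\rho(w)>1$ for all $w>w_a$.

Suppose that $2\sqrt{c\,\overline\theta}>w_a\tau_1$. Since $K\ge c$, some interior $x_0$ satisfies $2\sqrt{x_0K(x_0)}/\tau_1>w_a$. At $t=1$ and $x=x_0$, the ratio (C6) then tends to a limit below one as $y\to\infty$. Hence $B_1(x_0,z)<0$ for large $z$, and Theorem 2 gives (b). *Q.E.D.*

**Proof of Theorem 4:**

*Step 1: Assumptions 1 and 2.* Here $I_t(y\mid x)=\varphi'(x)$, which lies between two positive constants. The same is then true of each $\bar I_t$, and (R1)–(R4) are immediate. Assumption 2 holds because
$$\ell_t(y\mid x)=\frac{\varphi''(x)}{\varphi'(x)}+\frac{\varphi'(x)(y-\varphi(x))}{s^2}.$$
We have $\lambda=O(\eta)$, while $\lambda'$ is bounded above by a negative constant independent of $\eta$. The function $\bar\psi(x,\cdot)$ is negative below $c$ and positive above $c+O(\eta)$. In between, both partial derivatives of $\bar\psi$ are positive for small $\eta$, because $\bar I_1$ is smooth and bounded away from zero. Hence Assumption 1 holds, $K$ is continuously differentiable with $K'<0$, and $0\le K-c=O(\eta)$.

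*Step 2: The bridge condition.* By (5), $\tilde b_t/b_t$ is proportional to $\bar I_{t+1}(K\mid y)$ as a function of $y$. Also,
$$\bar I_{T-1}(K\mid x)=\varphi'(x),\qquad \bar I_t(K\mid x)=\varphi'(x)\int\bar I_{t+1}(K\mid y)\,b_t(y\mid x)\,dy,$$
and $b_t(\cdot\mid x)$ increases with $x$ in the likelihood ratio order. If $\varphi$ is convex, induction shows that each $\bar I_t(K\mid\cdot)$ is increasing, so Assumption 3 holds.

If $\varphi$ is concave and not affine, the same induction shows that $\bar I_2(K\mid\cdot)$ is decreasing and not constant. Then $B_1<0$, and Theorem 2 proves the second claim in (b).

*Step 3: Bounded multipliers.* Equation (7) becomes
$$\hat\psi=(\theta_T-K)\big[1-(K-c)\,\sigma_{T-1}\,\varphi'(\theta_{T-1})/s^2\big].$$
Assumption 4 therefore holds for small $\eta$ if $\sigma_{T-1}$ is bounded over all histories and all $K\in[c,c+1]$. By (6), it suffices to show that $|B_t|+|H_t|\le Cb_t$. Constants in this step do not depend on $x$, $y$ or $K\in[c,c+1]$. We write $u\asymp v$ if $u/v$ lies between two positive constants.

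We first show by backward induction that $p_t\asymp e^{-V_t}$ for a convex function $V_t$. We have $p_t=P\circ\varphi$, where $P$ is a normal density if $t=T-1$, and is the convolution of $p_{t+1}$ with a normal density otherwise. Convolution preserves log-concavity, so $P\asymp e^{-V}$ with $V$ convex. The function $V$ is uniformly bounded below because $P$ is bounded.

Let $J$ be a compact interval whose interior contains the support of $\varphi''$. Since $p_t$ is positive and continuous in $(x,K)$, there is a constant $L$ with $V\circ\varphi\le L$ on $J$. Put $V_t=\max\{V\circ\varphi,L\}$. This function is constant on $J$, and it is convex on the two rays where $\varphi$ is affine. These rays overlap $J$, so $V_t$ is convex. It differs from $V\circ\varphi$ by a bounded amount, which completes the induction.

Since $\pi_{t+1}\asymp p_{t+1}$, both $b_t(\cdot\mid x)$ and $\tilde b_t(\cdot\mid x)$ are $\asymp\omega$, where $\omega$ is the probability density proportional to $f_{t+1}(\cdot\mid x)e^{-V_{t+1}}$. The function $-\log\omega(y)-y^2/(2s^2)$ is convex. Let $y^*$ be the mode of $\omega$. For $y\ge y^*$ and $u\ge0$,
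$$\omega(y+u)\le\omega(y)\exp\big\{-[(y-y^*)u+u^2/2]/s^2\big\}.$$
Consequently,
$$\int_y^\infty(1+|z-y^*|)\,\omega(z)\,dz\le C\omega(y)\qquad\text{for }y\ge y^*, \tag{C7}$$
and the same bound holds for the lower tail when $y\le y^*$.

Integration by parts gives $1=-\int(z-y^*)\omega'(z)\,dz\ge s^{-2}\int(z-y^*)^2\omega(z)\,dz$. The mean $\bar z$ of $\tilde b_t(\cdot\mid x)$ is therefore within a constant of $y^*$. The functions
$$\tilde b_t-b_t\qquad\text{and}\qquad\partial_x\tilde b_t=\varphi'(x)(z-\bar z)\,\tilde b_t/s^2$$
are thus bounded in absolute value by $C(1+|z-y^*|)\omega(z)$. Each integrates to zero, so $B_t$ and $H_t$ can be computed from either tail. By (C7) and its lower-tail version, $|B_t|+|H_t|\le C\omega\le C'b_t$.

Theorem 1 now gives the optimality claim in (a). If $\varphi$ is not affine, then $r=\lambda(\theta_1)\prod_{t<T}\varphi'(\theta_t)$ varies with $\theta_2$, and Corollary 1 gives the remaining claim.

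*Step 4: Nonconvex $\varphi$.* Choose $y_0$ with $\varphi''(y_0)<0$. Set $T=3$, $x_0=\varphi^{-1}(y_0)$ and $c=\varphi(y_0)$. At the strike $c$, under $b_1(\cdot\mid x_0)$, the variable $u=(\theta_2-y_0)/s$ has density proportional to
$$\exp\Big\{-\frac{u^2}2-\frac{(\varphi(y_0+su)-\varphi(y_0))^2}{2s^2}\Big\}.$$
This expression is bounded by $e^{-u^2/2}$. As $s\to0$, the density converges to that of a nondegenerate centered normal variable $u_0$. Since $\varphi''$ is bounded, dominated convergence gives
$$s^{-1}\operatorname{Cov}\big(\varphi'(\theta_2),1\{\theta_2>y_0\}\big)\longrightarrow\varphi''(y_0)\,E[u_0^+]<0 .$$
Fix $s$ small enough that this covariance is negative. Then $B_1(x_0,y_0)<0$ at the strike $c$. By continuity, the same holds at the strike $K(x_0)=c+O(\eta)$ for small $\eta$. Theorem 2 proves the first claim in (b). *Q.E.D.*
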